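# An Order-Optimal Recovery Criterion for Hypergraph Blockmodels with Arbitrary Type Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interaction blockmodel of Chan and Lubberts, each hyperedge has a type, which counts its members in each node class. We determine how many interactions are needed to recover the classes, up to a constant factor, for every distribution of types. We assume a fixed number of balanced classes, and interaction sizes at most $n^{1-\delta}$ for a fixed $\delta>0$. The answer is the maximum of $\ell\log(n/\ell)/J(\ell)$ over scales $\ell$ and pairs of classes, where $J(\ell)$ is the information that one interaction carries about $\ell$ hidden pairs of labels. Above this order, both nodes and interactions can be clustered perfectly. Below it, every estimator misclassifies polynomially many nodes, and perfect clustering of the interactions fails once a small polynomial number of uninformative ones is added. No pairwise signal is required, and interactions may carry finite-valued roles and covariates. The results are information-theoretic: the estimators are not computationally efficient.

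## 1 Introduction

Many networks are observed one group event at a time, as emails, papers or synapses. Chan and Lubberts (2025) model such data by sampling $m$ interactions on $n$ nodes, each containing a prescribed number of nodes from each class. They show that a spectral embedding clusters the interactions perfectly when an eigenvalue gap $\Delta$ is large enough. They note that their condition does not capture the true effect of interaction size, and they name a better signal condition and the use of covariates as future work. The underlying question is which feature of the model determines how much data is needed.

Three difficulties arise once interactions can be large:

- Pairwise statistics can miss the signal. The informative eigenvalue can vanish in a model whose classes are recoverable from $o(n)$ interactions.
- The usual local criterion can be wrong. Being able to classify one node when all other labels are known does not imply that the labels can be recovered.
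- The model has no fixed dimension. The number of possible types grows with $n$, their probabilities are arbitrary, and likelihood ratios can be infinite.

We show that one quantity handles all three. Take $\ell$ disjoint pairs of nodes, each with one member in class $r$ and one in class $s$, and reveal everything except which member is which. Let $J_{rs}(\ell)$ be the information that one interaction carries about these $\ell$ bits. For a fixed number of balanced classes and sizes at most $n^{1-\delta}$, the sample complexity of exact recovery has order

$$m^*=\max_{r\ne s}\ \max_{\ell}\ \frac{\ell\log(n/\ell)}{J_{rs}(\ell)}.$$

The constants do not depend on the type distribution. Restricting the maximum to $\ell\ge L$ gives the corresponding result when order $L$ errors are allowed. The upper bound holds for all sizes, and it has a version for fixed, unknown types.

For graphs, Abbe and Sandon (2015) showed that the exact recovery threshold is given by the single-node test. Sharp thresholds of this kind are known for hypergraphs with bounded hyperedges (Zhang and Tan, 2023; Dumitriu and Wang, 2023; Wang, 2023), and Fernandez et al. (2026) treat weak recovery in nonuniform models. The spectral guarantees of Ghoshdastidar and Dukkipati (2017) and of Chan and Lubberts allow growing sizes, but give only sufficient conditions. Ahn et al. (2019) found the order $n+n\log(n)/k$ for noisy parity measurements of growing size $k$.

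Closest to our criterion is the work of Scarlett and Cevher (2017) on pooled data, which builds on group testing (Atia and Saligrama, 2012). They apply Fano's inequality to a hidden set of labels to get a lower bound for general noise, and leave general upper bounds open. Theorem 8(i) supplies an upper bound for recovering the partition from exchangeable random pools with any finite-valued noise. Our lower bound also needs a different argument, since Fano's inequality on $\ell$ hidden pairs gives only $\ell/J_{rs}(\ell)$.

Section 2 defines the model and $J_{rs}$. Section 3 gives examples and states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Model and notation

We work with a marked version of the blockmodel, since the proofs use only its symmetry.

### 2.1 Notation

Logarithms are natural. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy, and $h$ for binary entropy. We set $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, so that $\mathrm{Hel}$ is a metric and $\mathrm{Hel}^2\le\mathrm{KL}$. The restriction of a labeling $z$ to a set $A$ is $z_A$.

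Positive constants $c,C$ may change between occurrences. They depend only on $d$ and $\tilde c$ below, and on any parameters declared fixed. We assume that $n$ is large in terms of the same parameters. The symbol $\asymp$ means equality up to such constants.

### 2.2 Interaction hypergraphs

Let $\mathcal Z$ be the set of labelings $z:[n]\to[d]$ with known class sizes $n_1,\dots,n_d$. The following is assumed throughout.

**Assumption 1 (Balanced communities).** The number of classes $d\ge2$ is fixed, and $n_r\ge\tilde cn$ for all $r$, with $\tilde c>0$ fixed.

**Definition 1 (Marked Hyper-SBM).** Let $\mathcal E$ be a finite set of possible interactions, acted on by the permutations of $[n]$. Each $e\in\mathcal E$ has a node set $\mathrm{supp}(e)$ of size at most $k_{\max}$. We require $\mathrm{supp}(\sigma e)=\sigma\,\mathrm{supp}(e)$, and $\sigma e=e$ whenever $\sigma$ fixes $\mathrm{supp}(e)$ pointwise. The *type* of $e$ under $z$ is the orbit of $(z,e)$. Given $z$ and types $\tau_1,\dots,\tau_m$, the interactions $e_1,\dots,e_m$ are independent, and $e_p$ is uniform among those of type $\tau_p$.

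Unless stated otherwise, the types are drawn independently from a *type law* $\pi$, and $P_z$ denotes the resulting law of one interaction. The value $P_z(e)$ depends on $z$ only through the labels on $\mathrm{supp}(e)$.

**Remark 2.** When interactions are subsets of $[n]$, a type is the vector of class counts, and this is the Hyper-SBM of Chan and Lubberts. Roles, such as sender and recipient, and finite-valued covariates are included by enlarging $\mathcal E$. Every permutation-invariant law of $(z,e)$ comes from a type law. In particular, this covers their latent position model with $d$ node positions and i.i.d. interaction positions and sizes.

Let $\mathrm{err}(\hat z,z)$ be the number of misclassified nodes, minimized over relabelings of the classes. If it is zero, then grouping the interactions by their types under $\hat z$ clusters them perfectly.

**Definition 3 (Information profile).** Fix $r\ne s$. Draw $z$ uniformly from $\mathcal Z$ and $e$ from $P_z$. Independently of $e$ given $z$, choose $\ell$ disjoint unordered pairs uniformly, each with one node from class $r$ and one from class $s$. Let $Y$ consist of these pairs and the labels of all other nodes. Set

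$$J_{rs}(\ell)=I(z;e\mid Y)=\mathbb E\log\frac{P_z(e)}{2^{-\ell}\sum_{z'}P_{z'}(e)},\tag{1}$$

where $z'$ runs over the $2^\ell$ labelings consistent with $Y$.

We write $J_{rs}(\ell;\pi)$ to show the type law, and drop $r,s$ when they are fixed.

**Lemma 4 (Properties of the profile).**

(a) $J(\ell)$ is nondecreasing and concave in $\ell$, and $J(0)=0$.

(b) Let $\phi(\tau)$ be the conditional mean, given the type $\tau$, of the logarithm in (1). Then $J(\ell;\pi')\ge\mathbb E_{\pi'}\phi$ for every $\pi'$ supported in the support of $\pi$.

(c) $cJ(1)\min\{\ell,n/k_{\max}\}\le J(\ell)\le \ell k_{\max}/(\tilde cn)$.

## 3 Theoretical Properties

Let $N=\lfloor\min_r n_r/2\rfloor$. For an integer $1\le L\le N$, define

$$m^*(L)=\max_{r\ne s}\ \max_{L\le\ell\le N}\frac{\ell\log(n/\ell)}{J_{rs}(\ell)},\qquad m^*=m^*(1).$$

We first evaluate this quantity in some concrete cases. With $J_{\min}=\min_{r\ne s}J_{rs}(1)$, Lemma 4(c) gives

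$$\frac{\log n}{J_{\min}}\le m^*\le C\,\frac{\log n+k_{\max}}{J_{\min}}.$$

So the local scale $\ell=1$ gives the right order in every model with $k_{\max}=O(\log n)$. The next example shows that this range cannot be enlarged.

**Example 5.** Take two equal classes. Let each interaction be a uniform $k$-set, $k\le n/8$, marked with the parity of its class 1 count. Flip the mark with a fixed probability $\theta<1/2$. Then $J(\ell)$ equals $\log2-h(\theta)$ times the probability that some hidden pair has exactly one member in the set. Thus $J(\ell)\asymp\min\{1,\ell k/n\}$ and $m^*\asymp n+n\log(n)/k$, in agreement with Ahn et al. (2019).

For two equal classes and a bounded number of types of a common size, there is a closed form.

**Proposition 6 (Few types).** Fix $t_0$. Suppose that there are two equal classes, that interactions are unmarked sets of size $k$ with $C\le k\le n/8$, and that $\pi$ has at most $t_0$ atoms. Let $\beta$ be the mean squared difference between the two class counts of an interaction, divided by $k$. Then, for $1\le\ell\le N$,

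$$J(\ell)\asymp\frac{\ell\beta}{n}+\log\Big(1+\frac{\ell k}{n}\Big),\qquad m^*\asymp\frac{n\log n}{k}+\frac{n\log(2+\beta/\log k)}{\beta+\log k}.$$

**Example 7.** In Proposition 6, let $\pi$ be symmetric in the two classes. The informative eigenvalue in the analysis of Chan and Lubberts is then $mk(\beta-1)/n$.

- For types $(2k/3,k/3)$ and $(k/3,2k/3)$, we get $m^*\asymp n\log(n)/k$. Their sufficient condition requires $m\gg n^2k^3\log^2m$.
- For $\beta=1$ the eigenvalue vanishes. Yet $m^*\asymp n/\log n$ when $k$ is a fixed power of $n$.
- For $k\asymp\log^{10}n$ and $\beta\asymp\log^5n$, we get $m^*\asymp n\log\log(n)/\beta$. Both $\ell=1$ and $\ell=N$ give a smaller order, so the intermediate scales are needed.

The main theorem makes no assumption on $\pi$ other than the stated bounds on size.

**Theorem 8 (Sample complexity for every type law).** Suppose that Assumption 1 holds, and let $1\le L\le N$.

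(i) If $m\ge Km^*(L)$ with $K\ge C$, there is an estimator, depending on $\pi$, such that for every $z$,

$$\mathbb P\big(\mathrm{err}(\hat z,z)>C(L-1)\big)\le\exp\big(-cK\min\{\log n,\ n/k_{\max}\}\big).$$

(ii) Fix $\gamma\in(0,1)$, and let $z$ be uniform. If $k_{\max}\le\tilde cn/400$ and $m\le c\,m^*(L)$, then every estimator, even one that knows $\pi$, satisfies

$$\mathbb E\,\mathrm{err}(\hat z,z)\ge cn(L/n)^\gamma.$$

(iii) Fix also $\delta\in(0,1)$ with $\gamma\le\delta/2$. If $k_{\max}\le n^{1-\delta}$ in the setting of (ii), then $\mathrm{err}(\hat z,z)\ge cn(L/n)^\gamma$ with probability at least $1-Cn^{-\delta/2}$.

For $L=1$ and $k_{\max}\le n^{1-\delta}$, a constant factor in $m$ therefore separates exact recovery from at least $cn^{1-\gamma}$ errors.

The lower bounds concern nodes. Interactions whose types are far apart may be easier to cluster than the nodes, but a little background noise removes that advantage.

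**Corollary 9 (Perfect clustering of interactions).** Fix $\delta\in(0,1)$ and $0<\gamma\le\delta/2$. Suppose that interactions are unmarked and $k_{\max}\le n^{1-\delta}$. Add $\lceil n^{2\gamma}\rceil$ independent uniform pairs of nodes to the $m$ interactions.

- If $m\ge Km^*$ with $K\ge C$, the enlarged list can be clustered perfectly by type with probability at least $1-n^{-cK}$.
- If $m\le c\,m^*$ and $z$ is uniform, every procedure does so with probability $o(1)$.

Part (i) follows from a statement about deterministic types, which is the setting of Chan and Lubberts.

**Theorem 10 (Fixed, unknown types).** Suppose that Assumption 1 holds. Let $\mathcal F$ be a union of $F$ convex sets of type laws, with $m\ge Km^*(L;\pi)$ for all $\pi\in\mathcal F$ and $K\ge C$. There is a single estimator such that, for every $z$ and every list of $m$ types whose empirical law lies in $\mathcal F$,

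$$\mathbb P\big(\mathrm{err}(\hat z,z)>C(L-1)\big)\le F\exp\big(-cKL\log(n/L)\big).$$

For unmarked interactions, at most $((n+1)^d(m+1))^{t_0}$ empirical laws have $t_0$ or fewer atoms. So if $t_0$ is fixed and $m$ is at most a fixed power of $n$, not knowing the types or their frequencies costs only a constant factor.

Two inequalities drive the proofs. Lemma 11 says that if each of two labelings explains an interaction almost as well as both together, then $J$ is small at the scale of their disagreement. It is a quantitative relative of the double Markovity lemma (Csiszár and Körner, 2011), and resembles the comparisons between noise and erasure of Samorodnitsky (2016).

Lemma 12 bounds the information gained from an arbitrary prior by its single-bit entropies. We combine it with the erasure derivative identity of coding theory (Ashikhmin et al., 2004). Trading observations against side information in this way is also the idea behind Hamilton–Jacobi methods for blockmodels (Dominguez and Mourrat, 2022).

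## 4 Discussion

For balanced classes and sizes up to $n^{1-\delta}$, the information profile determines the order of the sample complexity in every interaction blockmodel. Size, signal strength and covariates matter only through this profile.

We do not obtain sharp constants. For sizes $n^{1-o(1)}$, our lower bound holds only in expectation, and only up to $\tilde cn/400$. We also do not determine when the original interactions alone can be clustered.

Our estimators are not efficient. The model class contains planted constraint satisfaction problems, for which statistical query algorithms need far more data (Feldman et al., 2018), so we do not expect one efficient method to attain $m^*$ in all cases. Identifying the type laws for which $m^*$ is attainable in polynomial time remains open.

## References

E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.

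R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4, 1976.

K. Ahn, K. Lee, and C. Suh. Community recovery in hypergraphs. *IEEE Transactions on Information Theory*, 65, 2019.

A. Ashikhmin, G. Kramer, and S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Transactions on Information Theory*, 50, 2004.

G. Atia and V. Saligrama. Boolean compressed sensing and noisy group testing. *IEEE Transactions on Information Theory*, 58, 2012.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

G.-M. Chan and Z. Lubberts. Perfect clustering in nonuniform hypergraphs. arXiv:2504.08980, 2025.

I. Csiszár and J. Körner. *Information Theory*, second edition. Cambridge University Press, 2011.

T. Dominguez and J.-C. Mourrat. Mutual information for the sparse stochastic block model. arXiv:2209.04513, 2022.

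I. Dumitriu and H.-X. Wang. Optimal and exact recovery on the general nonuniform hypergraph stochastic block model. arXiv:2304.13139, 2023.

V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 47, 2018.

M. Fernandez V, L. Stephan, and Y. Zhu. Achieving the Kesten–Stigum bound in the non-uniform hypergraph stochastic block model. arXiv:2604.20907, 2026.

D. Ghoshdastidar and A. Dukkipati. Consistency of spectral hypergraph partitioning under planted partition model. *Annals of Statistics*, 45, 2017.

R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34, 1980.

A. Samorodnitsky. On the entropy of a noisy function. *IEEE Transactions on Information Theory*, 62, 2016.

J. Scarlett and V. Cevher. Phase transitions in the pooled data problem. *Advances in Neural Information Processing Systems*, 2017.

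H.-X. Wang. Information-theoretic limits and strong consistency on binary non-uniform hypergraph stochastic block models. arXiv:2306.06845, 2023.

Q. Zhang and V. Y. F. Tan. Exact recovery in the general hypergraph stochastic block model. *IEEE Transactions on Information Theory*, 69, 2023.

## Appendix A. Proofs

We repeatedly use the following consequence of the chain rule, also in conditional form: if $X$ and $X'$ are independent, then $I(X;e)\le I(X;e\mid X')$.

**Proof of Lemma 4.** Given $Y$, the orientations $x_1,\dots,x_\ell$ of the pairs are independent fair bits.

(a) The increment $J(\ell)-J(\ell-1)$ equals $I(x_\ell;e\mid Y)\ge0$. Conditioning on $x_1$ can only increase it, and turns it into the previous increment.

(b) The difference $J(\ell;\pi')-\mathbb E_{\pi'}\phi$ is the mean relative entropy between the posteriors of $z$ given $(Y,e)$ under $\pi'$ and under $\pi$.

(c) $J(\ell)$ is the mean relative entropy of the posterior of $x$ from uniform. The likelihood involves only the pairs that $e$ meets, and each is met with probability at most $k_{\max}/(\tilde cn)$. This gives the upper bound.

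For the lower bound, let $\ell\le\tilde cn/(4k_{\max})$. Given $z$, $e$ and pair $i$, the other pairs all avoid $e$ with probability at least $1/2$. The event that only pair $i$ is met therefore contributes at least $J(1)/2$. These events are disjoint, so $J(\ell)\ge\ell J(1)/2$. Monotonicity handles larger $\ell$. ∎

The *table* of two labelings has entries $M_{rt}=\#\{i:z_i=r,\ z'_i=t\}$. Permutations act transitively on the pairs $(z,z')$ with a given table.

**Lemma 11 (Two labelings).** Let $\mathbb Q$ be a permutation-invariant law of $(z,z',e)$ with a fixed table $M$. Suppose that $M_{rt},M_{st}\ge\ell\ge1$ for some $t$ and $r\ne s$, and that

$$I(z';e\mid z)\le S,\qquad I(z;e\mid z')\le S.$$

Then the law of $(z,e)$ has $J_{rs}(\ell)\le CS$.

**Proof.** First let $\ell=1$. By transitivity, $\mathbb Q_{e|z,z'}$ has relative entropy at most $S$ from both $\mathbb Q_{e|z}$ and $\mathbb Q_{e|z'}$, for every pair with table $M$. Hence $\mathrm{Hel}(\mathbb Q_{e|z},\mathbb Q_{e|z'})\le2\sqrt S$. Let $\sigma$ swap a node counted by $M_{rt}$ with one counted by $M_{st}$. Then $(\sigma z,z')$ also has table $M$, so $\mathrm{Hel}^2(\mathbb Q_{e|z},\mathbb Q_{e|\sigma z})\le16S$. The quantity $J_{rs}(1)$ is the Jensen–Shannon divergence of these two laws, which is at most $\mathrm{Hel}^2$.

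Now let $\ell\ge2$, and let $W$ be the union of classes $r$ and $s$ of $z$.

*Step 1: erasing inside one class of $z'$.* Independently of $(z,z',e)$, draw a word $w_1,\dots,w_\ell$ without replacement from $n_r$ symbols $r$ and $n_s$ symbols $s$. Choose $i_j$ uniformly among the unused nodes with $z$-label $w_j$ and $z'$-label $t$. By invariance, given $z$ alone, $(i_1,\dots,i_\ell)$ is a uniform ordered sample from $W$. It may be correlated with $e$.

For $0\le j\le j'\le\ell$, let $X_{j,j'}$ consist of $i_1,\dots,i_{j'}$ and the labels of $z$ outside $\{i_1,\dots,i_j\}$. Put $Y_j=X_{j,j}$ and $H_0=H(e\mid z,z')$. We claim that every possible value $x$ satisfies

$$H_0\le H(e\mid X_{j,j'}=x)\le H_0+2S.\tag{2}$$

The orbit of $X=X_{j,j'}$ is specified by the composition of $w_1,\dots,w_j$ and by $w_{j+1},\dots,w_{j'}$. It is thus independent of $(z,z',e)$. Condition on the orbit, so that $H(e\mid X=x)=H(e\mid X)$. The lower bound holds because the sample is independent of $e$ given $(z,z')$.

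For the upper bound, note that $z'$ is constant on the erased nodes and the word is exchangeable. Given $(X,z')$, the erased labels are therefore uniformly arranged, so $I(z';z\mid X)=0$. It follows that

$$I(z';e\mid X)\le I(z';e\mid z,X)\le H(e\mid z)-H_0\le S.$$

Thus $H(e\mid X)\le H(e\mid z')+S\le H_0+2S$, proving (2).

*Step 2: one erasure is cheap.* Define the nonnegative quantities

$$a_j=H(e\mid Y_j)-H(e\mid X_{j,j+1}),\qquad b_j=H(e\mid Y_{j+1})-H(e\mid X_{j,j+1}).$$

Since $i_{j+1}$ is independent of $z$ given $Y_j$, we have $a_j\le I(i_{j+1};e\mid z,i_1,\dots,i_j)$. Hence $\sum_ja_j\le I(z';e\mid z)\le S$. The sum $\sum_j(b_j-a_j)$ telescopes, and is at most $2S$ by (2). So some $j$ with $\lfloor\ell/2\rfloor\le j<\ell$ has $a_j+b_j\le8S/\ell$. Fix this $j\ge1$ and set $D=(i_1,\dots,i_j)$.

Consider a value $y$ of $Y_{j+1}$ with last node $i$. For $w\in\{r,s\}$, let $y^w$ be the value of $Y_j$ obtained by giving $i$ the label $w$, and let $p_w$ be its conditional probability. Omitting any $w$ with $p_w=0$, put

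$$P_w=\mathbb Q_{e|Y_j=y^w},\qquad T_w=\mathbb Q_{e|Y_j=y^w,\,i_{j+1}=i},\qquad T=\sum_wp_wT_w,$$

$$\Lambda(y)=\sum_wp_w\big[\mathrm{KL}(T_w\|P_w)+\mathrm{KL}(T_w\|T)\big].$$

Then

$$\mathbb E\Lambda=a_j+b_j\le8S/\ell,\qquad \Lambda(y)\le4S\ \text{ for all }y.\tag{3}$$

To see the pointwise bound, note that $w_{j+1}$ is independent of $e$ given $Y_j$. So $P_w$ is the average of the laws $T_w$ as $i$ ranges over the visible nodes of $y^w$ with label $w$. These nodes are symmetric, which gives $\mathrm{KL}(T_w\|P_w)=H(P_w)-H(T_w)$. Also $\sum_wp_w\mathrm{KL}(T_w\|T)=H(T)-\sum_wp_wH(T_w)$. By (2), each difference is at most $2S$.

*Step 3: erasing fresh nodes is cheap.* Given all the variables so far, let $V$ be a uniform $v$-subset of $W\setminus D$, where $1\le v\le C\ell$. Let $\mathcal G_V=(D,V,z_{(D\cup V)^c})$. This determines the fraction $p_V$ of labels $r$ in $D\cup V$, and $\mathbb Q(z_i=r\mid\mathcal G_V)=p_V$ for $i\in V$. Set

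$$\Delta_{V,i}=\mathbb Q(z_i=r\mid\mathcal G_V,e)-p_V,\qquad\Delta_i=\Delta_{\{i\},i}.$$

For $v=1$, the variable $\mathcal G_V$ has the law of $Y_{j+1}$. Given its value $y$, the joint law of $(z_i,e)$ is $p_wP_w(e)$. Write this law as $\alpha(e)q_w(e)$, with $\alpha$ the marginal of $e$. The squared distance from the vector $\sqrt{\alpha q}$ to the line spanned by $\sqrt p$ is

$$\alpha\big(1-\langle\sqrt q,\sqrt p\rangle^2\big)\ge\alpha\,(q_r-p_r)^2.$$

The vector $\sqrt{T(e)p}$ lies on that line. Summing over $e$ gives

$$\mathbb E[\Delta_i^2\mid y]\le\sum_wp_w\mathrm{Hel}^2(P_w,T)\le2\Lambda(y).\tag{4}$$

For general $v$, we have $(j+1)p_{\{i\}}=(j+v)p_V-\sum_{l\in V\setminus\{i\}}\mathbf 1\{z_l=r\}$. The tower property then gives

$$\mathbb E[\Delta_i\mid\mathcal G_V,e]=\frac{j}{j+1}\Delta_{V,i}+\frac1{j+1}\sum_{l\in V}\Delta_{V,l}.$$

The matrix of this linear system is symmetric with eigenvalues at least $1/2$. Therefore

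$$\sum_{i\in V}\Delta_{V,i}^2\le4\sum_{i\in V}\mathbb E[\Delta_i^2\mid\mathcal G_V,e].$$

Let $i$ be uniform in $V$, and put $\rho_v=I(z_i;e\mid\mathcal G_V,i)$. Bounding relative entropy by $\chi^2$-divergence gives

$$\rho_v\le4\,\mathbb E\Big[\frac{\Delta_i^2}{p_V(1-p_V)};\ 0<p_V<1\Big].$$

If each label has frequency at least $\tilde c/2$ in $D\cup\{i\}$, the denominator is at least $c$. By Hoeffding's inequality, the opposite event has probability at most $2\exp(-c\ell)$. That event is determined by $\mathcal G_{\{i\}}$, and on it the denominator is at least $c/\ell$. By (3) and (4),

$$\rho_v\le CS/\ell+C\ell S\exp(-c\ell)\le CS/\ell.$$

Revealing the labels of $V$ in random order now yields

$$I(z_V;e\mid\mathcal G_V)=\rho_1+\dots+\rho_v\le CS.\tag{5}$$

*Step 4: removing $D$.* Independently of everything else given $W$, let $U$ be a uniform subset of $W$ of size $\min\{|W|,\lceil C\ell\rceil\}$. Choose $C$ so that, with probability at least $1/2$, it contains at least $\ell$ nodes from each class. Given such a composition, $(U,z_{U^c})$ can be generated from the variable $Y$ of Definition 3 by forgetting information. Hence

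$$\tfrac12J_{rs}(\ell)\le I(z;e\mid U,z_{U^c}).$$

Given $(U,z_{U^c})$, the sample $D$ is independent of $z$. With $V=U\setminus D$, we obtain

$$I(z;e\mid U,z_{U^c})\le I(z;e\mid U,D,z_{U^c})\le I(z;e\mid U,D,z_{(U\cup D)^c})=I(z_V;e\mid\mathcal G_V)+I(z;e\mid Y_j).$$

Given its size, $V$ is distributed as in Step 3. The first term is at most $CS$ by (5), and the second is at most $2S$ by (2). ∎

**Proof of Theorem 10.** For a table $M$, let $\mu$ be the maximum over columns of the second largest entry. Then

$$\mathrm{err}(z',z)\le d^2\mu/\tilde c.\tag{6}$$

Indeed, select a largest entry in each column. The other entries sum to at most $d^2\mu$. If the selected entries lie in distinct rows, this bounds the error. Otherwise some row has no selected entry, so $\tilde cn\le d^2\mu$.

Put an arbitrary prior on the admissible lists of types, and let $z$ be independent and uniform. Write $E=(e_1,\dots,e_m)$, and let $z'$ be a draw from the posterior of $z$ given $E$. Then $(z',E)$ has the same law as $(z,E)$.

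Fix a table $M$ with $\mu\ge L$ and one convex piece of $\mathcal F$. Consider the event that $(z,z')$ has table $M$ and that the empirical type law under $z$ lies in this piece. Suppose that it has probability $\exp(-\theta)>0$, and let $\mathbb Q$ be the conditional law. This law is permutation-invariant.

Let $\Omega$ be the number of $z'$ having table $M$ with a given $z$. By double counting, it is also the number of $z$ for a given $z'$. With $\ell=\min\{\mu,N\}$, counting column by column gives

$$\log\Omega\le d^2\log\binom n\mu\le C\ell\log(n/\ell).$$

Define a reference law by drawing $(z,E)$ from the original model and then drawing $z'$ uniformly from its $\Omega$ possibilities. The density of $\mathbb Q$ with respect to this law is at most $\Omega\exp(\theta)$. Under the reference law, given $z$, $z'$ and the list $\mathcal T$ of types under $z$, the interactions are independent and uniform within their types.

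Let $(e,\tau)=(e_p,\tau_p)$ for a uniform index $p$. The chain rule for relative entropy and subadditivity of entropy give, under $\mathbb Q$,

$$\theta+\log\Omega\ge mH(e\mid z,\tau)-H(E\mid z,z',\mathcal T)\ge mI(z';e\mid z,\tau)=mI(z';e\mid z).$$

The equality holds because $\tau$ is a function of $(z,e)$ and, by transitivity, is independent of $(z,z')$. The same argument applies with $z$ and $z'$ exchanged.

By convexity, the law $\bar\pi$ of $\tau$ lies in $\mathcal F$. Lemma 11 gives, for some $r\ne s$,

$$K\ell\log(n/\ell)\le mJ_{rs}(\ell;\bar\pi)\le C\theta+C\ell\log(n/\ell).$$

For $K\ge C$, it follows that $\theta\ge cKL\log(n/L)$. Sum over the $F$ pieces and the at most $(n+1)^{d^2}$ tables. Using (6) and $L\log(n/L)\ge\log n$, we get the stated bound for the estimator $z'$, averaged over the prior.

The prior was arbitrary and the problem is finite. The minimax theorem gives one randomized estimator that achieves the bound for every admissible list. Randomly permuting the nodes before applying it makes its risk the same for every $z$. ∎

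We next use the function $\psi(x)=\exp(-x)-1+x$. For $G\ge0$, $x\le G$ and $0<\lambda\le1$,

$$x^2\le(2+G)\psi(x),\qquad\psi(\lambda x)\le\lambda^2(1+G/2)\psi(x).\tag{7}$$

For $x\le0$, both follow from the power series. For $x\ge0$, they follow from $x^2/(2+x)\le\psi(x)\le x^2/2$.

**Proof of Theorem 8(i).** Fix $r,s,\ell$, write $J=J_{rs}(\ell)$, and take $\phi$ from Lemma 4(b). Parts (b) and (c), applied to point masses, give $\phi\le G:=\ell k_{\max}/(\tilde cn)$. Jensen's inequality gives $\mathbb E\exp(-\phi)\le1$, so $\mathbb E\psi(\phi)\le J$.

With $\lambda=1/(4+2G)$, inequality (7) yields $\mathbb E\exp(-\lambda\phi)\le1-3\lambda J/4$. For $\ell\ge L$, Chernoff's bound gives

$$\mathbb P\Big(\frac1m\sum_p\phi(\tau_p)<\frac J2\Big)\le\exp(-\lambda mJ/4)\le\exp\big(-cK\log(n/\ell)\min\{\ell,n/k_{\max}\}\big).$$

The product $\log(n/\ell)\min\{\ell,n/k_{\max}\}$ is at least $\log(n/\ell)$, and also at least $\min\{\log n,n/k_{\max}\}$. So these probabilities, summed over $r\ne s$ and $\ell\in\{L,2L,4L,\dots\}\cap[N]$, total at most $\exp(-cK\min\{\log n,n/k_{\max}\})$.

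Let $\mathcal F$ be the convex set of laws $\pi'$ on the support of $\pi$ that satisfy $\mathbb E_{\pi'}\phi\ge J/2$ for all these $r,s,\ell$. By Lemma 4(a,b), each has $m^*(L;\pi')\le4m^*(L;\pi)$. Apply Theorem 10 conditionally on the types. ∎

For the lower bounds, fix $r,s$ and $\ell\ge L$ attaining $m^*(L)$, and write $J=J_{rs}(\ell)$. Give the estimator the variable $Y$ of Definition 3 with $N$ hidden pairs, and condition on it. The unknown is now a uniform vector of orientations $x\in\{0,1\}^N$.

**Lemma 12 (Information gained from any prior).** Let $a=48J/\ell$. For any law of $x$ on $\{0,1\}^N$ and any $b$ with $ba\le1$,

$$I(x;e_1,\dots,e_b)\le bJ+ba\sum_iH(x_i)+C\log^2n.$$

**Proof.** Choose $N$ further disjoint pairs from classes $r$ and $s$ among the revealed nodes. The group $\mathbb F_2^{2N}$ acts on interactions by swaps within pairs. Write $*$ for the associated convolution, and $P$ for the law of $e$ at $x=0$. Under a prior $\nu$, we have $I(x;e)=H(\nu*P)-H(P)$.

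Let $U$ be a uniform $\ell$-subset of $[2N]$, and let $u_U$ be the uniform law on vectors supported in $U$. Define

$$\mathcal I(\nu)=\mathbb E_U\big[H(\nu*u_U*P)-H(u_U*P)\big].$$

Convolution increases entropy, and $H(u_U*P)-H(P)=J$. Hence

$$I(x;e)\le J+\mathcal I(\nu).\tag{8}$$

The functional $\mathcal I$ is nonnegative, concave, and invariant under translations and coordinate permutations. Since the group is abelian, data processing gives $\mathcal I(\nu*\nu')\le\mathcal I(\nu)+\mathcal I(\nu')$.

*One bit.* For a fair bit in one coordinate, Lemma 4(a) gives $\mathcal I\le J(\ell+1)-J(\ell)\le J/\ell$. Splitting the interactions into orbits of that swap shows that the channel is a mixture of binary symmetric channels with observed crossover probability $\epsilon$.

Such a channel transmits at most $(1-2\epsilon)^2$ times the input entropy (Ahlswede and Gács, 1976). By Pinsker's inequality, it transmits at least $(1-2\epsilon)^2/2$ about a fair bit. So a Bernoulli$(q)$ bit has $\mathcal I\le2h(q)J/\ell$.

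*One sphere.* Let $\nu$ be uniform on the vectors of weight $w$ in $g\le N$ given coordinates. We claim that

$$\mathcal I(\nu)\le24\,g\,h(w/g)\,J/\ell.\tag{9}$$

By translation, assume $w\le g/2$. Let $\nu'$ consist of independent Bernoulli$(w/(2g))$ bits on $2g$ coordinates. Subadditivity gives $\mathcal I(\nu')\le4g\,h(w/g)J/\ell$.

A binomial law with integer mean has that mean as a median (Kaas and Buhrman, 1980). Together with Markov's inequality, this shows that the weight under $\nu'$ lies in $[w,w+g]$ with probability at least $1/6$. Given any such weight, $\nu'$ is a mixture of permuted translates of $\nu$. Concavity gives $\mathcal I(\nu')\ge\mathcal I(\nu)/6$, proving (9).

*Any prior.* Translate so that $q_i=\mathbb P(x_i=1)\le1/2$ for all $i$. Put the coordinates with $q_i\le1/N$ in one group. Split the rest into $O(\log n)$ groups, within each of which the $q_i$ differ by at most a factor of two. Let $g_t$ be the size of group $t$, and $w_t$ the weight of $x$ on it. The vector $w$ has entropy at most $C\log^2n$.

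Given $w$, averaging the prior over permutations within groups can only increase $\mathcal I$, and it produces a product of spheres. The interactions are independent given $x$. So (8), (9) and subadditivity give

$$I(x;e_1,\dots,e_b)\le H(w)+bJ+\frac{24bJ}{\ell}\sum_t\mathbb E\,g_th(w_t/g_t).$$

By concavity of $h$, the last sum is at most $2\sum_ih(q_i)+Nh(1/N)$. ∎

**Lemma 13 (Remaining entropy).** Under the hypotheses of Theorem 8(ii),

$$H(x\mid e_1,\dots,e_{2m})\ge cn(\ell/n)^{\gamma/2}.$$

**Proof.** We have $mJ\le\eta\,\ell\log(n/\ell)$ for a small constant $\eta$ of our choice. Lemma 4(c) gives $a\le1/8$. Divide the $2m$ interactions into at most $16ma+1$ batches, of sizes $b_t$ with $\alpha_t:=ab_t\le1/4$.

Let $O_v$ be a copy of $x$ with each coordinate erased independently with probability $\exp(-v)$. Let $E_t$ denote the first $t$ batches, and set $\Psi_t(v)=H(x\mid E_t,O_v)$. Differentiating in each erasure probability separately gives

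$$-\Psi_t'(v)=\sum_iH(x_i\mid E_t,O_v).$$

Applying Lemma 12 to the posterior given $(E_{t-1},O_v)$ therefore yields

$$\Psi_t(v)\ge\Psi_{t-1}(v)+\alpha_t\Psi_{t-1}'(v)-\zeta_t,\qquad\zeta_t=b_tJ+C\log^2n.\tag{10}$$

Put $N_1=N\log2$, $v_0=4+\frac\gamma2\log(n/\ell)$ and $B=N_1\exp(-v_0)$. Since $B\ge c\sqrt{n\ell}$, for small $\eta$ and large $n$ we have

$$3\sum_t\alpha_t\le\frac{v_0}4-1,\qquad\sum_t\zeta_t\le2\eta\,\ell\log(n/\ell)+C\log^3n\le B.\tag{11}$$

Define

$$\Phi_t=\max_{v\ge0}\ \Psi_t(v)\exp\big(-(v-v_0)^2/v_0\big).$$

Since $\Psi_0(v)=N_1\exp(-v)$, we have $\Phi_0=B\exp(v_0/4)$. We prove by induction that $\Phi_t>B$.

At $v=0$ the maximized expression is at most $B$. So if $\Phi_{t-1}>B$, its maximizer $v$ is interior and satisfies

$$\Psi_{t-1}'(v)/\Psi_{t-1}(v)=2(v-v_0)/v_0\ge-2.$$

Evaluating (10) at this point gives

$$\Phi_t\ge(1-2\alpha_t)\Phi_{t-1}-\zeta_t\ge\exp(-3\alpha_t)\Phi_{t-1}-\zeta_t.$$

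Iterating and using (11), we get $\Phi_t\ge(\exp(1)-1)B>B$. Finally, $H(x\mid E_t)\ge\Phi_t$. ∎

**Proof of Theorem 8(ii).** Let $\epsilon=\mathbb E\,\mathrm{err}(\hat z,z)/n$. Given $\hat z$, the labeling is specified by a relabeling of the classes, the set of errors and their labels. Hence

$$H(x\mid e_1,\dots,e_m)\le\log d!+nh(\epsilon)+n\epsilon\log d\le C+Cn\sqrt\epsilon.$$

Lemma 13 gives $\epsilon\ge c(\ell/n)^\gamma\ge c(L/n)^\gamma$. ∎

**Proof of Theorem 8(iii).** Write $k=k_{\max}$. Let $Z_j=-\log\mathbb P(x\mid e_1,\dots,e_j)$ and $H_j=\mathbb EZ_j$. Choose $j\in(m,2m]$ with $H_{j-1}-H_j\le N/m$. We show that $Z_j$ concentrates.

Let $\nu$ be the posterior after $j-1$ interactions, and set

$$\xi=Z_{j-1}-Z_j=\log\frac{P_x(e_j)}{\sum_{x'}\nu(x')P_{x'}(e_j)}.$$

Then $\mathbb E\exp(-\xi)\le1$, so $\mathbb E\psi(\xi)\le\mathbb E\xi\le N/m$.

By symmetry, the law of $Z_j$ given $x$ does not depend on $x$. The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its mean squared distances to any functions that omit one variable each (Boucheron et al., 2013, Theorem 3.1). Thus $\operatorname{Var}Z_j\le j\,\mathbb E\xi^2$.

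To bound the upper tail of $\xi$, let $\bar P$ be the uniform mixture of the $P_x$. Let $\mathcal R$ be the set of $e$ with $\max_xP_x(e)>2\min_xP_x(e)$. The likelihood of $e$ depends only on a set $A(e)$ of at most $k$ bits. For $e\in\mathcal R$, the posterior of these bits under the uniform prior is at $\ell_1$-distance at least $2^{-k-1}$ from uniform. Pinsker's inequality and Lemma 4(a) give

$$\bar P(\mathcal R)\le8\cdot4^kJ(N)\le8\cdot4^kNJ.$$

If $\xi>u\ge\log2$, then $e_j\in\mathcal R$, and the pattern $x_{A(e_j)}$ has $\nu$-probability below $\exp(-u)$. There are at most $2^k$ patterns, and $P_x\le2^k\bar P$. Since $x$ has conditional law $\nu$,

$$\mathbb P(\xi>u)\le4^k\exp(-u)\bar P(\mathcal R)\le8\cdot16^kNJ\exp(-u).$$

With $G=3k+6\log n$, integration gives $\mathbb E[\xi^2;\xi>G]\le CJ$. Using (7) and $mJ\le n$,

$$\operatorname{Var}Z_j\le2m\big[(2+G)N/m+CJ\big]\le Cn^{2-\delta}.$$

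Lemma 13 gives $H_j\ge cn(\ell/n)^{\gamma/2}\ge cn^{1-\delta/4}$. By Chebyshev's inequality, $\mathbb P(Z_j\le H_j/2)\le Cn^{-\delta/2}$.

At most $\exp(C+Cn\sqrt\epsilon)$ labelings lie within error $\epsilon n$ of a given estimate. Therefore

$$\mathbb P\big(\mathrm{err}(\hat z,z)\le\epsilon n\big)\le Cn^{-\delta/2}+\exp\big(C+Cn\sqrt\epsilon-H_j/2\big).$$

Take $\epsilon$ to be a small constant times $(\ell/n)^\gamma$. ∎

**Proof of Corollary 9.** The first assertion follows by applying Theorem 8(i) to the original $m$ interactions.

For the second, suppose that a procedure succeeds with probability $\rho$. Let $z'$ be a posterior draw given the original interactions. The added pairs are independent of $(z,z')$, and $z,z'$ are conditionally i.i.d. given all the data. By the Cauchy–Schwarz inequality, the procedure is correct for both with probability at least $\rho^2$.

By Theorem 8(iii) and (6), with probability $1-o(1)$ some column of their table has one entry at least $cn$ and another at least $cn^{1-\gamma}$. With probability $1-o(1)$, one added pair lies inside the first of these node sets and another joins the two. These pairs have equal types under $z'$ and different types under $z$. Hence $\rho^2=o(1)$. ∎

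**Proof of Proposition 6.** First take a single type with class counts $k_1,k_2$. Let $A_i$ and $B_i$ indicate that the class 1 and class 2 members of pair $i$ lie in $e$. Put $v=\sum_i|A_i-B_i|$ and $w=\sum_i(A_i-B_i)$. The logarithm in (1) equals $R=-\log\big(2^{-v}\binom{v}{(v+w)/2}\big)$. With the convention $0/0=0$, the standard binomial bounds give

$$\max\Big\{\tfrac12\log(1+v),\frac{w^2}{2v}\Big\}\le R\le\log(1+v)+\frac{w^2}{v}.$$

We have $\lambda:=\mathbb Ev\in[\ell k/n,2\ell k/n]$, $\mathbb Ew=2\ell(k_1-k_2)/n$ and $\operatorname{Var}w\le2\lambda$. Also $\operatorname{Var}v\le\lambda$. Indeed, $0\le\mathbb E(-1)^{A_1+A_2}\le(\mathbb E(-1)^{A_1})^2$, and likewise for the independent $B_i$, so the summands of $v$ have nonpositive covariances.

The Jensen and Paley–Zygmund inequalities give $\mathbb E\log(1+v)\asymp\log(1+\lambda)$. The same moments give $\mathbb P(v\ge1)\asymp\min\{1,\lambda\}$, as used in Example 5. Next,

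$$\frac{(\mathbb Ew)^2}{\lambda}\le\mathbb E\frac{w^2}{v}\le\min\Big\{\lambda,\ \frac{2(\mathbb Ew)^2}{\lambda}+8\Big\}.$$

The lower bound is Cauchy–Schwarz. For the upper bound, use $|w|\le v$, split at $v=\lambda/2$ and apply Chebyshev's inequality. This proves the formula for $J$ for a single type.

For general $\pi$, the average of the single-type profiles is $I(z;e,\tau\mid Y)$. It lies between $J(\ell)$ and $J(\ell)+\log t_0$. This proves the upper bound for all $\ell$, and the lower bound for $\ell\ge\ell_0:=\lceil Cn/k\rceil$. Since $k$ exceeds a large constant, $\ell_0\le N$. For $\ell<\ell_0$, concavity gives $J(\ell)\ge c\ell k/n$, which suffices because $\beta\le k$.

Substituting $y=n/\ell$ gives

$$m^*\asymp n\max_{4\le y\le n}\frac{\log y}{\beta+y\log(1+k/y)}.$$

For $y\ge k$ the denominator has order $k$, which contributes $n\log(n)/k$.

For $y\le k$ we have $y\log(1+k/y)\ge c\sqrt y\log k$. Put $y_0=5+\beta/\log k$. Treating $y\le y_0^4$ and $y>y_0^4$ separately bounds the ratio by $C\log(y_0)/(\beta+\log k)$. This order is attained at $y=y_0$. ∎
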